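\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\title{GLOBAL CONVERGENCE OF CSCS-BASED ITERATION METHODS FOR ABSOLUTE VALUE EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Picard-CSCS and nonlinear CSCS-like iteration methods solve absolute value equations (AVEs) with a Toeplitz matrix $A=C+S$ by fast Fourier transforms. Gu, Huang, Li, Wang and Li gave a local convergence theorem for the second method, for real data and under a hypothesis involving the unknown solution. We prove global convergence from the eigenvalues $\lambda$ of $C$ and $S$ alone. If the shift $\sigma$ satisfies $q=\max_\lambda(|\sigma-\lambda|+\sqrt2)/|\sigma+\lambda|<1$, the method converges from every complex initial guess, with convergence factor at most $q^2$. The shift need not grow with $\|A\|$. The theorem holds for every nonexpansive nonlinearity, and in particular for the generalized AVEs $Ax-B|x|=b$ with $\|B\|\le1$. For this class the constant $\sqrt2$ is optimal, and we determine the exact eigenvalue region. Inside it convergence is global, while one conjugate pair outside its closure can destroy even local convergence. We also give a condition under which the Picard-CSCS method converges for every shift with a single inner step. A fractional diffusion equation illustrates the results.
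\end{abstract}

\noindent\textbf{MSC.} 65F10, 65H10, 15B05.

\section{Introduction}

This paper concerns the iterative solution of the absolute value equations (AVEs)
\begin{equation}\label{ave}
Ax-|x|=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n,
\end{equation}
in which $A$ is a Toeplitz matrix and the modulus is taken entry by entry. We treat at the same time the generalized AVEs of Rohn \cite{Rohn},
\begin{equation}\label{gave}
Ax-B|x|=b,\qquad \|B\|\le1,
\end{equation}
where $\|\cdot\|$ is the $2$-norm. Both have the form
\begin{equation}\label{wn}
Ax=f(x),\qquad \|f(x)-f(y)\|\le\|x-y\|\quad\text{for all }x,y\in\mathbb C^n .
\end{equation}
AVEs are closely tied to linear complementarity problems \cite{MM}, and Toeplitz matrices occur in them when fractional diffusion equations are discretized \cite{Gu}. The survey \cite{Survey} covers both their solvability and the available algorithms.

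The methods studied here descend from the Picard-HSS and nonlinear HSS-like iterations of Bai and Yang \cite{BY}. Zhu and Zhang \cite{ZZ} combined these with Ng's circulant and skew-circulant splitting (CSCS) $A=C+S$ \cite{Ng}. Both papers prove local convergence for differentiable $f$. The HSS-based methods were carried over to AVEs in \cite{Salkuyeh,ZQ}, and the lack of differentiability was addressed by nonsmooth analysis \cite{Zhang} and by smoothing \cite{Li}.

Gu, Huang, Li, Wang and Li \cite{Gu} introduced the two CSCS-based methods for (\ref{ave}). They showed that the Picard-CSCS method converges if $\|A^{-1}\|<1$ and enough inner steps are taken. Their theorem on the nonlinear CSCS-like method states that a real solution $x^*$ is a point of attraction if
\begin{equation}\label{old}
\rho\big((\sigma I+S)^{-1}(\sigma I-C+F)(\sigma I+C)^{-1}(\sigma I-S+\tilde F)\big)<1
\end{equation}
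for all diagonal sign matrices $F,\tilde F$ compatible with $x^*$. The conclusion is local, and the hypothesis involves $x^*$ and up to $4^n$ spectral radii.

Let $\Lambda$ be the set of all eigenvalues of $C$ and $S$. A direct norm estimate, of the kind used in \cite{BY,ZZ,Gu}, gives global convergence when
\begin{equation}\label{elem}
\max_{\lambda\in\Lambda}\frac{|\sigma-\lambda|}{|\sigma+\lambda|}+\max_{\lambda\in\Lambda}\frac1{|\sigma+\lambda|}<1 .
\end{equation}
However, the two maxima may come from opposite ends of the spectrum. If $\Lambda$ contains positive numbers $\gamma$ and $M$, then (\ref{elem}) forces $2\sigma(\sigma+\gamma)>M$. So it fails for any fixed shift once the problem is stiff enough, whereas the linear CSCS iteration converges for every $\sigma>0$. We know of no earlier global result for the nonlinear method that avoids such a restriction.

Our main result, Theorem \ref{main}, replaces (\ref{elem}) by a single maximum:
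\begin{equation}\label{q}
q:=\max_{\lambda\in\Lambda}\frac{|\sigma-\lambda|+\sqrt2}{|\sigma+\lambda|}<1 .
\end{equation}
This condition can be tested in $O(n\log n)$ operations. It yields global convergence for (\ref{wn}) with factor at most $q^2$. Theorem \ref{exact} then identifies the exact eigenvalue region for (\ref{gave}) and (\ref{wn}), and shows that $\sqrt2$ is optimal for these classes. The proofs rest on the multiplier idea of Zames and Falb \cite{ZF}, in the exponentially weighted form developed in \cite{BLPR,SZK}. What we add is a particular multiplier with infinite memory, its verification in closed form for non-commuting $C$ and $S$, and matching Toeplitz counterexamples.

Section \ref{s2} collects the tools and recalls the CSCS. Section \ref{s3} treats the two methods in turn. Section \ref{s4} gives two examples, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

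We first construct a norm on error sequences that nonexpansive maps cannot increase. We then record what is needed about circulant and skew-circulant matrices.

\subsection{Preliminary results}

A fixed point is a \emph{point of attraction} if the iterates converge to it from all nearby initial guesses. The test (\ref{old}) is derived in \cite{Gu} from a proposition attributed to \cite{Zhang}. It asserts that a fixed point of a semismooth map is a point of attraction if every matrix in the Bouligand subdifferential has spectral radius below $1$.

We do not use that proposition, because it can fail at a kink. The piecewise linear map
\[
\Theta(s,t)=\big(-s-\tfrac12|s|-\tfrac34t,\ s\big)
\]
has two Jacobians, both of spectral radius $\sqrt3/2$. Yet it is positively homogeneous and maps
\[
(1,0)\mapsto(-\tfrac32,1)\mapsto(0,-\tfrac32)\mapsto(\tfrac98,0).
\]
This phenomenon is well known in piecewise smooth dynamics \cite{Simpson}.

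Instead of linearizing, we estimate the whole error sequence at once. Fix $0<\varrho<1$. Let $\ell^2_\varrho$ be the space of sequences $v=(v_j)_{j\ge0}$ in $\mathbb C^n$ with $\|v\|_\varrho^2=\sum_j\varrho^{-2j}\|v_j\|^2<\infty$. Write $\hat v(z)=\sum_jv_jz^{-j}$, let $\oint$ denote the mean value over the circle $|z|=\varrho$, and define a norm by
\[
[v]^2=\oint|1-z|\,\|\hat v(z)\|^2 .
\]
By Parseval's identity,
\begin{equation}\label{equiv}
(1-\varrho)\|v\|_\varrho^2\le[v]^2\le2\|v\|_\varrho^2 .
\end{equation}

\begin{lemma}\label{mult}
Let $g:\mathbb C^n\to\mathbb C^n$ be nonexpansive with $g(0)=0$, and put $g(v)=(g(v_j))_{j\ge0}$. Then $[g(v)]\le[v]$ for all $v\in\ell^2_\varrho$.
\end{lemma}

\begin{proof}
Let $z=\varrho e^{\ii\omega}$ and $h=2\varrho\cos\omega/(1+\varrho^2)$. The binomial series $\sqrt{1-h}=1-\sum_{m\ge1}\beta_mh^m$ has $\beta_m>0$ and $\sum\beta_m=1$. Hence
\[
|1-z|=\sqrt{1+\varrho^2}\,\sum_{m\ge1}\beta_m(1-h^m).
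\]
Expand
\[
\Big(\frac{\varrho(w+w^{-1})}{1+\varrho^2}\Big)^m=\sum_{|k|\le m}\pi_{mk}w^k,\qquad \pi_{mk}=\pi_{m,-k}\ge0 .
\]
This function equals $1$ at $w=\varrho$ and $h^m$ at $w=e^{\ii\omega}$. Therefore
\[
1-h^m=\sum_{k=1}^m\pi_{mk}(\varrho^k+\varrho^{-k}-2\cos k\omega)=\sum_{k=1}^m\pi_{mk}\varrho^{-k}|1-z^k|^2 .
\]
Thus $|1-z|=\sum_{k\ge1}c_k|1-z^k|^2$ on the circle, with constants $c_k\ge0$. Set $v_j=0$ for $j<0$. Monotone convergence and Parseval's identity give
\[
[v]^2=\sum_{k\ge1}c_k\sum_{j\in\mathbb Z}\varrho^{-2j}\|v_{j+k}-v_j\|^2 .
\]
No term increases when $v$ is replaced by $g(v)$.
\end{proof}

\subsection{The CSCS iteration method}

Let $A=(a_{j-k})$. Its circulant part $C$ and skew-circulant part $S$ have first columns
\[
\tfrac12(a_0,\ a_1\pm a_{1-n},\ \dots,\ a_{n-1}\pm a_{-1})^T,
\]
with the plus sign for $C$. Only multiples of $I$ are both circulant and skew-circulant. So a circulant and a skew-circulant matrix with equal traces are always the two parts of their sum.

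Put $\varphi_s=n^{-1/2}(e^{2\pi\ii sr/n})_{r=0}^{n-1}$, with $s$ taken modulo $n$. The integers $s$ give an orthonormal eigenbasis of $C$, and the half-odd integers give one of $S$. In both cases the eigenvalue is
\begin{equation}\label{eig}
\tfrac12\sum_{|k|<n}a_ke^{-2\pi\ii sk/n}.
\end{equation}
In particular $C$ and $S$ are normal. Let $\gamma_C$ and $\gamma_S$ be the least real parts of their eigenvalues. As in \cite{Gu}, both are assumed positive, and $\sigma>0$.

The CSCS iteration of Ng \cite{Ng} alternates solves with $\sigma I+C$ and $\sigma I+S$. Its iteration matrix is similar to $R_CR_S$, where
\[
R_K=(\sigma I-K)(\sigma I+K)^{-1},\qquad \|R_C\|,\ \|R_S\|\le q_0:=\max_{\lambda\in\Lambda}\frac{|\sigma-\lambda|}{|\sigma+\lambda|}<1 .
\]

If $\gamma_C+\gamma_S>1$, then $\|A^{-1}\|<1$, and (\ref{wn}) has a unique solution $x^*$ by the contraction principle. All our convergence hypotheses imply this inequality. We write
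\[
g(e)=f(x^*+e)-f(x^*).
\]
A nonlinearity with Lipschitz constant $L$ is reduced to (\ref{wn}) by dividing $A$, $f$ and $\sigma$ by $L$, which does not change the iterates below.

The next lemma, needed only for the counterexamples, shows that eigenspaces of $C$ and $S$ can meet at nearly any angle. A bar denotes entrywise conjugation.

\begin{lemma}\label{angle}
There is a dense set of numbers $\kappa\in(0,1)$ with the following property. For some $m$ and all large multiples $n$ of $4$, there are a circulant orthogonal projector $P$ and a skew-circulant orthogonal projector $Q$, of order $n$ and rank $m$, and unit vectors $x=Qx$, $y=Py$, such that
\[
P\bar P=Q\bar Q=0,\qquad Px=\kappa_ny,\qquad Qy=\kappa_nx,\qquad \kappa_n>0,
\]
with $\kappa_n\to\kappa$ and $\|P\bar Q\|\to0$ as $n\to\infty$. The ranges of $P,\bar P,Q,\bar Q$ span a space of dimension $4m$.
\end{lemma}

\begin{proof}
By Rosenblum's theorem \cite{Rosenblum}, the matrix $H=\big(\pi^{-1}(j+k+\frac12)^{-1}\big)_{j,k\ge0}$ is a bounded self-adjoint operator on $\ell^2$ with spectrum $[0,1]$. Each point of $[0,1]$ therefore has finitely supported approximate eigenvectors. So the eigenvalues of the leading sections $H_m$, $m\ge1$, are dense in $[0,1]$. Let $\kappa\in(0,1)$ be an eigenvalue of $H_m$.

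For $n>4m$, let $P$ project onto the vectors $\varphi_{n/4+j}$ and $Q$ onto the vectors $\varphi_{n/4-k-1/2}$, where $0\le j,k<m$. Then
\[
\varphi_{n/4-k-1/2}^H\varphi_{n/4+j}\longrightarrow\int_0^1e^{2\pi\ii(j+k+1/2)t}\,dt=\frac{\ii}{\pi(j+k+\frac12)} .
\]
Hence $PQ$ has a singular value $\kappa_n\to\kappa$. Take $x$ and $y$ to be corresponding singular vectors.

Since $\bar\varphi_s=\varphi_{-s}$, we have $P\bar P=Q\bar Q=0$. The inner products between the basis vectors of $P$ and of $\bar Q$ have modulus $1/|n\cos(\pi(j-k-\frac12)/n)|$, which tends to $0$. Finally, the $4m$ vectors are columns of a Vandermonde matrix with distinct nodes, so they are independent.
\end{proof}

\section{Global convergence of two CSCS-based iteration methods}\label{s3}

We state both methods for (\ref{wn}). With $f(x)=|x|+b$ they are exactly those of \cite{Gu}.

\subsection{The Picard-CSCS iteration method}

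\noindent\textbf{Algorithm 1 (Picard-CSCS).} {\it Choose $x^{(0)}$ and positive integers $l_k$. For each $k$, start from $x^{(k,0)}=x^{(k)}$, solve
\[
\begin{cases}
(\sigma I+C)x^{(k,\ell+\frac12)}=(\sigma I-S)x^{(k,\ell)}+f(x^{(k)}),\\
(\sigma I+S)x^{(k,\ell+1)}=(\sigma I-C)x^{(k,\ell+\frac12)}+f(x^{(k)})
\end{cases}
\]
for $0\le\ell<l_k$, and put $x^{(k+1)}=x^{(k,l_k)}$.}

\medskip
The theorem in \cite{Gu} requires $l_k$ to be large. Under a stronger assumption on $A$, no lower bound on $l_k$ is needed.

\begin{theorem}\label{picard}
Suppose that $1\le l_k\le l<4\gamma_C\gamma_S$ for all $k$. Choose $0<s_C<2\gamma_C$ and $0<s_S<2\gamma_S$ with $s_Cs_S=l$, and put
\[
q_K=\max_{\lambda\in\operatorname{sp}(K)}\frac{|\sigma-\lambda|^2+2\sigma s_K}{|\sigma+\lambda|^2},\qquad K=C,S .
\]
Then for every $\sigma>0$ we have $q_C,q_S<1$, and for every $x^{(0)}\in\mathbb C^n$,
\[
\|(\sigma I+S)(x^{(k+1)}-x^*)\|\le\sqrt{q_Cq_S}\,\|(\sigma I+S)(x^{(k)}-x^*)\| .
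\]
\end{theorem}

\begin{proof}
The identity $|\sigma+\lambda|^2-|\sigma-\lambda|^2=4\sigma\Re\lambda$ gives $q_K<1$. Put $e=x^{(k)}-x^*$ and $p_\ell=(\sigma I+S)(x^{(k,\ell)}-x^*)$. Then
\[
p_{\ell+1}=R_CR_Sp_\ell+2\sigma(\sigma I+C)^{-1}g(e).
\]
Apply the Cauchy--Schwarz inequality to each coordinate in the eigenbasis of $C$. This gives
\[
\|p_{\ell+1}\|^2\le q_C\big(\|R_Sp_\ell\|^2+2\sigma s_C^{-1}\|e\|^2\big).
\]
Since $q_C<1$ and $\|R_S\|<1$, induction on $\ell$ yields
\[
\|p_{l_k}\|^2\le q_C\big(\|(\sigma I-S)e\|^2+2\sigma l_ks_C^{-1}\|e\|^2\big).
\]
As $l_k/s_C\le s_S$ and $S$ is normal, the last bracket is at most $q_S\|p_0\|^2$.
\end{proof}

\noindent\textbf{Remark.} For $l=1$ the theorem is sharp for (\ref{ave}). Take $A=2\lambda I$, $b>0$ and $s_C=s_S=1$. The factor is attained when $\lambda>\frac12$, and there is no solution when $\lambda=\frac12$. With $l=1$, Algorithm 1 is the Davis--Yin splitting \cite{DY} with relaxation parameter $2$, and this case is close to the contraction estimates of Lee, Yi and Ryu \cite{LYR}.

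\subsection{The nonlinear CSCS-like iteration method}

\noindent\textbf{Algorithm 2 (nonlinear CSCS-like).} {\it Choose $x^{(0)}$. For $k=0,1,\dots$, solve}
\[
\begin{cases}
(\sigma I+C)x^{(k+\frac12)}=(\sigma I-S)x^{(k)}+f(x^{(k)}),\\
(\sigma I+S)x^{(k+1)}=(\sigma I-C)x^{(k+\frac12)}+f(x^{(k+\frac12)}).
\end{cases}
\]

Put $e_j=x^{(j/2)}-x^*$. Let $K_j=S$ for even $j$ and $K_j=C$ for odd $j$. Then
\begin{equation}\label{err}
(\sigma I+K_{j+1})e_{j+1}=(\sigma I-K_j)e_j+g(e_j).
\end{equation}
The triangle inequality bounds $\|(\sigma I+K_{j+1})e_{j+1}\|$ by $\|(\sigma I+K_j)e_j\|$ times the left side of (\ref{elem}). That estimate ignores the fact that the \emph{same} map $g$ acts in every half-step. Lemma \ref{mult} lets us use this fact.

On $\mathbb C^{2n}$, let $\mathcal K=\operatorname{diag}(S,C)$ and let $J$ exchange the two halves of a vector. Every $X$ is the orthogonal sum of $X_\pm=\frac12(X\pm JX)$. Given $z\in\mathbb C$ and $X\in\mathbb C^{2n}$, write $a=1-z$, $c=1+z$ and
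\begin{equation}\label{UV}
\begin{aligned}
U&=z(\sigma I+\mathcal K)X-(\sigma I-\mathcal K)X=c\,\mathcal KX-\sigma aX,\\
V&=z(\sigma I+\mathcal K)X+(\sigma I-\mathcal K)X=\sigma cX-a\,\mathcal KX .
\end{aligned}
\end{equation}

\begin{proposition}\label{crit}
Let $x^*$ solve (\ref{wn}), and let $q_0<\varrho<1$ and $0<\theta<1$. Suppose that
\begin{equation}\label{freq}
|a|\|X_+\|^2+|c|\|X_-\|^2\le\theta^2\big(|a|\|U_+\|^2+|c|\|V_-\|^2\big)
\end{equation}
whenever $|z|=\varrho$ and $X\in\mathbb C^{2n}$. Then, for all $e_0$ and all $j\ge0$,
\begin{equation}\label{bound}
\|e_j\|\le\frac{\sqrt2\,\varrho^j\,\|(I+S/\sigma)e_0\|}{(1-\theta)\sqrt{(1-\varrho)(1-q_0^2/\varrho^2)}} .
\end{equation}
\end{proposition}

\begin{proof}
For $u\in\ell^2_\varrho$, define $v=\mathcal Gu$ by $v_0=0$ and
\begin{equation}\label{lin}
(\sigma I+K_{j+1})v_{j+1}=(\sigma I-K_j)v_j+u_j .
\end{equation}
The vectors $p_j=(\sigma I+K_j)v_j$ satisfy $\|p_{j+1}\|\le q_0\|p_j\|+\|u_j\|$ and $\|v_j\|\le\|p_j\|/\sigma$. Since $q_0<\varrho$, Young's convolution inequality gives $v\in\ell^2_\varrho$.

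Let $X(z)\in\mathbb C^{2n}$ have as its halves the even and odd parts of $\hat v(z)$. Form $Y(z)$ from $\hat u$ in the same way. Multiply (\ref{lin}) by $z^{-j}$ and sum over even and odd $j$ separately. We get
\[
Y=zJ(\sigma I+\mathcal K)X-(\sigma I-\mathcal K)X,
\]
so $Y_+=U_+$ and $Y_-=-V_-$. Moreover $\|X_\pm(z)\|^2=\frac12\|\hat v(\pm z)\|^2$, and hence
\[
[v]^2=\oint\big(|a|\|X_+\|^2+|c|\|X_-\|^2\big).
\]
The same identity holds for $u$ and $Y$. Thus (\ref{freq}) gives $[\mathcal Gu]\le\theta[u]$.

Let $w$ solve (\ref{lin}) with $u=0$ and $w_0=e_0$. Then $\|w_j\|\le q_0^j\|(I+S/\sigma)e_0\|$. Define
\[
v^0=w,\qquad v^{m+1}=w+\mathcal Gg(v^m).
\]
All these sequences lie in $\ell^2_\varrho$. By Lemma \ref{mult}, $[v^{m+1}]\le[w]+\theta[v^m]$, so $[v^m]\le[w]/(1-\theta)$ for every $m$. Comparing (\ref{lin}) with (\ref{err}) shows by induction that $v^m_j=e_j$ for $j\le m$. By (\ref{equiv}),
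\[
\varrho^{-j}\|e_j\|\le\|v^j\|_\varrho\le\frac{\sqrt2\,\|w\|_\varrho}{(1-\theta)\sqrt{1-\varrho}} .
\]
Summing the geometric series for $\|w\|_\varrho^2$ gives (\ref{bound}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $A=C+S$ be a complex Toeplitz matrix, and suppose that
\[
q=\max_{\lambda\in\Lambda}\frac{|\sigma-\lambda|+\sqrt2}{|\sigma+\lambda|}<1 .
\]
Then (\ref{wn}), and in particular (\ref{ave}), has a unique solution $x^*$. For every $x^{(0)}\in\mathbb C^n$ and $k\ge1$, the nonlinear CSCS-like iterates satisfy
\[
\|x^{(k)}-x^*\|\le\frac{30\,k^{3/2}}{(1-q)^2}\;q^{2k}\,\|(I+S/\sigma)(x^{(0)}-x^*)\| .
\]
\end{theorem}

\begin{proof}
For $\lambda\in\Lambda$ we have $\sqrt2<|\sigma+\lambda|-|\sigma-\bar\lambda|\le2\Re\lambda$. So $x^*$ exists and is unique. Let $q<\varrho<1$ and $L=\varrho/q>1$. Then
\begin{equation}\label{gap}
\varrho|\sigma+\lambda|-|\sigma-\lambda|\ge\sqrt2L\qquad(\lambda\in\Lambda).
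\end{equation}
The left side is at most $\varrho(|\sigma+\lambda|-|\sigma-\lambda|)\le2\sigma\varrho$, so $\sqrt2L\le2\sigma\varrho$. Fix $z$ with $|z|=\varrho$. We verify (\ref{freq}) with $\theta=1/L$.

\emph{Step 1: a consequence of normality.} Let $d_+,d_-$ be any numbers of modulus $L$, and put $\tilde U=U-d_+X$ and $\tilde V=V-d_-X$. The parallelogram law gives
\[
|d_++d_-|+|d_+-d_-|\le2\sqrt2L .
\]
Together with (\ref{gap}), this shows that
\[
|2z(\sigma+\lambda)-d_+-d_-|\ge|2(\sigma-\lambda)+d_+-d_-|\qquad(\lambda\in\Lambda).
\]
Since $\mathcal K$ is normal with spectrum $\Lambda$, it follows that $\|\tilde V+\tilde U\|\ge\|\tilde V-\tilde U\|$. Equivalently,
\begin{equation}\label{pos}
\Re\tilde U_+^H\tilde V_++\Re\tilde U_-^H\tilde V_-\ge0 .
\end{equation}

\emph{Step 2: choice of $d_\pm$.} Put $s=L(a|c|/c+c|a|/a)$. Then
\[
|s|\le L(|a|+|c|)\le2L\sqrt{1+\varrho^2}<2\sqrt2L\le4\sigma\varrho .
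\]
So there is a real $N>0$ with $|N+s|=4\sigma\varrho$. Set
\[
\zeta=\frac{4\sigma z}{N+s},\qquad d_+=L\zeta\frac{|c|}{c},\qquad d_-=L\zeta\frac{|a|}{a}.
\]
Here $|\zeta|=1$, so Step 1 applies. By (\ref{UV}), $aU+cV=4\sigma zX$. Hence
\begin{equation}\label{rel}
a\tilde U+c\tilde V=(4\sigma z-\zeta s)X=N\zeta X .
\end{equation}

\emph{Step 3: proof of (\ref{freq}).} From (\ref{rel}),
\[
\tilde V_+=\frac N{L|c|}\,d_+X_+-\frac ac\,\tilde U_+,\qquad
\tilde U_-=\frac N{L|a|}\,d_-X_--\frac ca\,\tilde V_- .
\]
Both $a/c$ and $c/a$ have positive real part, because $\Re(a\bar c)=1-\varrho^2$. Expanding $\|U_+\|^2=\|\tilde U_++d_+X_+\|^2$ gives
\[
2\Re\tilde U_+^H(d_+X_+)\le\|U_+\|^2-L^2\|X_+\|^2,
\]
and the analogous inequality holds for $V_-$. Therefore
\[
\Re\tilde U_+^H\tilde V_+\le\frac{N\big(\|U_+\|^2-L^2\|X_+\|^2\big)}{2L|c|},\qquad
\Re\tilde U_-^H\tilde V_-\le\frac{N\big(\|V_-\|^2-L^2\|X_-\|^2\big)}{2L|a|}.
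\]
Add these, use (\ref{pos}), and multiply by $2L|a||c|/N$. The result is (\ref{freq}) with $\theta=1/L=q/\varrho$.

\emph{Step 4: the constant.} Apply (\ref{bound}) with $j=2k$ and $\varrho=q\big(1+\frac{1-q}{2k}\big)$. For this choice,
\[
1-\varrho\ge\frac{1-q}2,\qquad 1-\frac{q_0^2}{\varrho^2}\ge1-\theta\ge\frac{1-q}{3k},\qquad \varrho^{2k}\le\mathrm e\,q^{2k}.
\]
Since $2\mathrm e\cdot3^{3/2}<30$, the estimate follows.
\end{proof}

\begin{corollary}\label{sector}
Let $\gamma>1/\sqrt2$ and $0<\chi\le1$, and suppose that $\Lambda\subset\{\gamma+w:\Re w\ge\chi|w|\}$. Then Algorithm 2 converges globally for every $\sigma>1/(\sqrt2\chi)$, whatever $n$ and $\|A\|$ are.
\end{corollary}

\begin{proof}
The set where $|\sigma+\lambda|-|\sigma-\lambda|>\sqrt2$ is an open convex region bounded by a branch of a hyperbola. Its vertex is $1/\sqrt2$, and its asymptotes are given by $\Re\lambda=|\lambda|/(\sqrt2\sigma)$. It contains $\gamma$, and hence the given sector. So $q<1$.
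\end{proof}

We next ask how far the eigenvalue condition can be relaxed. For real $\tau$ put
\[
r(\tau)=\max_{|\mu|\le1}\big(\mu\tau+\sqrt{2-\mu^2}\big)=
\begin{cases}\sqrt{2+2\tau^2},&|\tau|\le1,\\ 1+|\tau|,&|\tau|\ge1,\end{cases}
\]
and define
\[
\Omega_\sigma=\{\lambda:\ \Re\lambda>0,\ \ 2|\lambda+\ii\sigma\tau|>r(\tau)\text{ for all }\tau\in\mathbb R\}.
\]
Taking $|\tau|$ large with $\tau\operatorname{Im}\lambda\le0$ shows that $\Omega_\sigma$ is empty for $\sigma\le\frac12$. For $\sigma>\frac12$, minimizing $2|\lambda+\ii\sigma\tau|-\mu\tau$ over $\tau$ gives
\[
\Omega_\sigma=\big\{\xi+\ii\eta:\ \xi\sqrt{4\sigma^2-\mu^2}+\mu\eta>\sigma\sqrt{2-\mu^2}\ \text{ for all }\mu\in[-1,1]\big\}.
\]
This set is convex and lies in $\Re\lambda>1/\sqrt2$. It meets the real axis in $(1/\sqrt2,\infty)$ if $\sigma\ge1/\sqrt2$, and in $(\sigma/\sqrt{4\sigma^2-1},\infty)$ otherwise.

\begin{theorem}\label{exact}
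Let $\sigma>0$.
\begin{enumerate}
\item[(a)] If $\Lambda\subset\Omega_\sigma$, there are $\Gamma>0$ and $\varrho<1$, depending only on $A$ and $\sigma$, such that Algorithm 2 satisfies $\|x^{(k)}-x^*\|\le\Gamma\varrho^{2k}\|x^{(0)}-x^*\|$ for every nonexpansive $f$ and every $x^{(0)}\in\mathbb C^n$.
\item[(b)] Let $\lambda$ have positive real part and lie outside the closure of $\Omega_\sigma$. For every sufficiently large $M$ there is a real equation (\ref{gave}), with $A$ Toeplitz, $\|A^{-1}\|<1$ and $\Lambda=\{\lambda,\bar\lambda,M\}$, whose unique solution is not a point of attraction of Algorithm 2.
\end{enumerate}
\end{theorem}

\begin{proof}
For $z\ne\pm1$ and $0\le t\le1$, put
\[
W(z,t)=t\,\frac ac+(1-t)\frac ca,\qquad \Delta(z,t)=\frac t{|c|}+\frac{1-t}{|a|}.
\]
Let $z=e^{2\ii\phi}$ with $0<\phi<\pi/2$, and let $\mu=\sin\phi-\cos\phi$. Then
\begin{equation}\label{geom}
W=-\ii\tau,\qquad \tau=t\tan\phi-(1-t)\cot\phi,\qquad 2\Delta=\mu\tau+\sqrt{2-\mu^2}\le r(\tau).
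\end{equation}
The formula for $2\Delta$ is affine in $t$. It is checked at $t=0$ and $t=1$ using $\sqrt{2-\mu^2}=\sin\phi+\cos\phi$. Conjugating $z$ only changes the sign of $W$, and $r$ is even. Hence
\begin{equation}\label{outside}
|\lambda-\sigma W(z,t)|>\Delta(z,t)\qquad(\lambda\in\Omega_\sigma,\ |z|=1,\ z\ne\pm1,\ 0\le t\le1).
\end{equation}

(a) Here $\sigma>\frac12$. We claim that, for all $\varrho<1$ close enough to $1$, the quantity
\[
\Phi=|a|\big(\|U_+\|^2-\|X_+\|^2\big)+|c|\big(\|V_-\|^2-\|X_-\|^2\big)
\]
is positive whenever $|z|=\varrho$ and $\|X\|=1$. By compactness, the claim gives (\ref{freq}) with some $\theta<1$, and Proposition \ref{crit} then proves (a).

Suppose the claim is false. Then $\Phi\le0$ along a convergent sequence of pairs $(z,X)$ with $|z|\uparrow1$ and $\|X\|=1$. For the limit vector put $\lambda_0=X^H\mathcal KX$. Since $\mathcal K$ is normal and $\Omega_\sigma$ is convex, $\lambda_0\in\Omega_\sigma$.

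Assume first that the limit of $z$ is not $\pm1$. At the limit put $t=\|X_+\|^2$. By (\ref{UV}),
\[
\lambda_0-\sigma W(z,t)=\frac{X_+^HU_+}{c}-\frac{X_-^HV_-}{a}.
\]
Consequently
\[
|\lambda_0-\sigma W|\le\frac{\|X_+\|^2+\|U_+\|^2}{2|c|}+\frac{\|X_-\|^2+\|V_-\|^2}{2|a|}=\Delta+\frac{\Phi}{2|a||c|}\le\Delta .
\]
This contradicts (\ref{outside}).

Assume next that $z\to1$. Then eventually $\sigma|c|\ge1+\varepsilon$ for a fixed $\varepsilon>0$. By (\ref{UV}), $(1+\varepsilon)\|X_-\|\le\|V_-\|+|a|\|\mathcal K\|$. The Cauchy--Schwarz inequality turns this into
\[
(1+\varepsilon)\|X_-\|^2\le\|V_-\|^2+|a|^2\|\mathcal K\|^2/\varepsilon .
\]
Dividing $\Phi\le0$ by $|a|$, we obtain
\[
\|U_+\|^2-\|X_+\|^2+\varepsilon|c|\,\|X_-\|^2/|a|\le|a||c|\,\|\mathcal K\|^2/\varepsilon .
\]
As $a\to0$, the limit satisfies $X_-=0$ and $\|2(\mathcal KX)_+\|\le1$. Then $|\lambda_0|\le\frac12$, which is impossible in $\Omega_\sigma$. The case $z\to-1$ is the same, with $(a,U,+)$ and $(c,V,-)$ interchanged.

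(b) \emph{Step 1: the scalar data.} There is a real $\tau$ with $2|\lambda+\ii\sigma\tau|<r(\tau)$. Otherwise $\lambda+\varepsilon$ would lie in $\Omega_\sigma$ for every $\varepsilon>0$. If $|\tau|<1$, take $\phi=\pi/4+\arctan\tau$, for which $\mu\tau+\sqrt{2-\mu^2}=r(\tau)$. If $\tau\ge1$ or $\tau\le-1$, take $\phi$ near $\pi/2$ or near $0$, respectively, so that this equality holds up to an arbitrarily small error.

In each case $-\cot\phi<\tau<\tan\phi$. So (\ref{geom}) provides $z$ and $t\in(0,1)$ with
\[
|\lambda-\sigma W(z,t)|<\Delta(z,t).
\]
This inequality is unchanged by $(z,t)\mapsto(-z,1-t)$ and survives small perturbations. We may therefore assume that $|z|>1$ and $t=(1+\kappa)/2$, with $\kappa$ as in Lemma \ref{angle}. The inequality gives numbers $d_\pm$ of modulus less than $1$ with $\lambda-\sigma W=td_+/c+(1-t)d_-/a$. Since $a+c=2$, this reads
\begin{equation}\label{sec}
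\sigma+\lambda=t\,\frac{2\sigma+d_+}{c}+(1-t)\frac{2\sigma+d_-}{a}.
\end{equation}

\emph{Step 2: the matrices.} Take $P,Q,x,y$ from Lemma \ref{angle}, and put
\[
C=\lambda P+\bar\lambda\bar P+M(I-P-\bar P),\qquad S=\lambda Q+\bar\lambda\bar Q+M(I-Q-\bar Q).
\]
These matrices are real and have equal traces. So they are the two parts of the real Toeplitz matrix $A=C+S$.

The vectors $h_\pm=\frac12(x\pm y)$ are orthogonal, and their squared norms tend to $t$ and $1-t$ as $n\to\infty$. Define $B_0h_\pm=d_\pm h_\pm$, let $B_0$ vanish on the orthogonal complement of $h_\pm$, and put $B=B_0+\bar B_0$. The plane spanned by $x,y$ becomes orthogonal to its conjugate as $n\to\infty$. Hence $\|B\|\to\max|d_\pm|<1$.

When $g(e)=Be$, a half-step multiplies $(\sigma I+K_j)e_j$ by $T_{K_j}$, where
\begin{equation}\label{T}
T_K=-I+(2\sigma I+B)(\sigma I+K)^{-1}.
\end{equation}
As $M\to\infty$, $(\sigma I+S)^{-1}$ tends to $Q/(\sigma+\lambda)+\bar Q/(\sigma+\bar\lambda)$, and similarly for $C$. Let $T_S^\infty$ and $T_C^\infty$ be the resulting limits of (\ref{T}).

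\emph{Step 3: an unstable eigenvalue.} Put
\[
p_\pm=\frac{2\sigma+d_+}{c}\,h_+\pm\frac{2\sigma+d_-}{a}\,h_- .
\]
Then $(2\sigma I+B_0)x=p_++zp_-$ and $(2\sigma I+B_0)y=p_-+zp_+$. Also $Qp_+=(x^Hp_+)x$ and $Pp_-=(y^Hp_-)y$. By (\ref{sec}), $x^Hp_+=y^Hp_-\to\sigma+\lambda$ as $n\to\infty$. The vectors $\bar Qp_+$, $\bar Pp_-$, $\bar B_0x$ and $\bar B_0y$ tend to zero. Therefore
\[
T_S^\infty p_+=zp_-+o(1),\qquad T_C^\infty p_-=zp_++o(1),
\]
while $\|p_+\|$ stays away from $0$.

The $4m$-dimensional space in Lemma \ref{angle} contains $p_+$ and is invariant under $T_S^\infty$ and $T_C^\infty$. On this space, $T_C^\infty T_S^\infty-z^2I$ is uniformly bounded and its least singular value tends to $0$. So its determinant tends to $0$, and some eigenvalue of $T_C^\infty T_S^\infty$ tends to $z^2$. Fix $n$ so large that $\rho(T_C^\infty T_S^\infty)>1$ and $\|B\|<1$.

For all large $M$ we then have $\rho(T_CT_S)>1$. The Hermitian part of $A$ is at least $M(2I-P-\bar P-Q-\bar Q)$. The matrix in brackets is positive definite, because the four ranges are independent. So $\|A^{-1}\|\to0$ as $M\to\infty$.

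\emph{Step 4: the equation.} With $B$ replaced by $0$, we have $\rho(T_CT_S)\le q_0^2<1$. After multiplying $B$ by a suitable number in $(0,1)$, we may thus assume that $\rho(T_CT_S)=1$. Take an eigenvector for an eigenvalue of modulus $1$. Its real or imaginary part generates a bounded real error sequence that does not tend to $0$.

Choose $b$ so that $x^*=(1,\dots,1)^T$ solves (\ref{gave}). For real $e$ with $\|e\|<1$ we have $g(e)=Be$. So every small multiple of this sequence is an error sequence of Algorithm 2, and $x^*$ is not a point of attraction.
\end{proof}

\noindent\textbf{Remark.} In (b), take $\sigma\ge1/\sqrt2$ and a real $\lambda$ just below $1/\sqrt2$. The minimum of $|\sigma+\lambda'|-|\sigma-\lambda'|$ over $\lambda'\in\Lambda$ is then $2\lambda$. So for (\ref{gave}), the constant $\sqrt2$ in Theorem \ref{main} cannot be lowered.

These counterexamples have $B\ne I$. For (\ref{ave}) itself, take $n=1$, $A=2\lambda>1$ and $x^*=\pm1$. Near $x^*$, a half-step multiplies real errors by $(\sigma-\lambda\pm1)/(\sigma+\lambda)$. Hence the best constant for (\ref{ave}) lies in $[1,\sqrt2]$. We have not determined it. Locally, the case $B=I$ does behave better.

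\begin{proposition}\label{local}
Let $A$ and $b$ be real, and let $\gamma_C,\gamma_S,\sigma>\frac12$. If the solution of (\ref{ave}) has no zero entry, it is a point of attraction of Algorithm 2 in $\mathbb R^n$.
\end{proposition}

\begin{proof}
For small real $e$ we have $g(e)=De$, where $D=\operatorname{diag}(\operatorname{sign}x^*)$. Put $G=\sigma I+D/2$, which is positive definite, and $\tilde K_j=K_j-D/2$. Then (\ref{err}) reads $(G+\tilde K_{j+1})e_{j+1}=(G-\tilde K_j)e_j$. For $e\ne0$,
\[
\|G^{-1/2}(G+\tilde K_j)e\|^2-\|G^{-1/2}(G-\tilde K_j)e\|^2=4e^T\tilde K_je>0 .
\]
So $\|G^{-1/2}(G+\tilde K_j)e_j\|$ decreases by a fixed factor in each half-step.
\end{proof}

\section{Examples}\label{s4}

Both examples are treated analytically. Numerical experiments with the two methods can be found in \cite{Gu}.

\medskip
\noindent\textbf{Example 1.} This family shows the threshold $1/\sqrt2$ explicitly. Let $n\ge3$ be odd, $0<\lambda\le M$ and $\sigma>1/\sqrt2$. Put
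\[
x=n^{-1/2}(1,-1,\dots,1)^T,\qquad y=n^{-1/2}(1,\dots,1)^T,
\]
\[
C=MI-(M-\lambda)yy^T,\qquad S=MI-(M-\lambda)xx^T .
\]
If $\lambda>1/\sqrt2$, Corollary \ref{sector} gives global convergence for all $n$, $M$ and $f$. The norm tests fail for large $M$. We have seen this for (\ref{elem}). The corollary in \cite[Section 3.2]{Gu} requires
\[
\|(\sigma I+S)^{-1}(\sigma I-C)\|\,\|(\sigma I+C)^{-1}(\sigma I-S)\|<1 .
\]
Testing with $x$ and $y$ shows that each factor is at least $|\sigma-M+(M-\lambda)n^{-2}|/(\sigma+\lambda)$, which is unbounded in $M$.

Now let $B$ rotate the plane of $x$ and $y$ by $\pi/4$ and vanish on its orthogonal complement. Since $x^Ty=1/n$, as $n,M\to\infty$ the restrictions of (\ref{T}) to this plane tend, in suitable orthonormal bases, to
\[
T_S=\begin{pmatrix}u&0\\ v&-1\end{pmatrix},\quad
T_C=\begin{pmatrix}-1&-v\\0&u\end{pmatrix},\qquad
u=\frac{\sigma-\lambda+1/\sqrt2}{\sigma+\lambda},\quad v=\frac{1/\sqrt2}{\sigma+\lambda}.
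\]
Here
\[
\det(I+T_CT_S)=(1-u)^2-v^2=\frac{4\lambda(\lambda-1/\sqrt2)}{(\sigma+\lambda)^2}.
\]
So $T_CT_S$ has an eigenvalue below $-1$ as soon as $\lambda<1/\sqrt2$.

\medskip
\noindent\textbf{Example 2.} Consider the fractional diffusion equation of order $\alpha\in(1,2)$ with source $|u|/\varsigma$ from \cite[Example 2]{Gu}. The implicit shifted Gr\"unwald scheme \cite{MT}, with time step $\tau$ and mesh size $h$, leads to
\[
Au-L|u|=b,\qquad L=\tau/\varsigma,\qquad A=I-\tau h^{-\alpha}(d_+G_\alpha+d_-G_\alpha^T).
\]
Here $d_\pm\ge0$ are the diffusion coefficients. The matrix $G_\alpha=(g_{j-k+1})$ has order $n\ge2$, where $\sum_{k\ge0}g_kw^k=(1-w)^\alpha$ and $g_k=0$ for $k<0$. We have $g_0=1$ and $\sum_kg_k=0$. For $k\ge2$, $g_k$ is positive and comparable to $k^{-1-\alpha}$.

By (\ref{eig}), every point of $\Lambda$ has the form
\[
\tfrac12+\tfrac12\tau h^{-\alpha}(d_+\psi+d_-\bar\psi),\qquad
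\psi=-\sum_{k=0}^ng_ke^{\ii(k-1)\omega},\qquad \omega\in\tfrac\pi n\mathbb Z,
\]
and
\[
\Re\psi=\sum_{k>n}g_k+\sum_{0\le k\le n,\ k\ne1}g_k\big(1-\cos(k-1)\omega\big)>0 .
\]
For $\omega=0$, $\psi$ is real. For $\pi/n\le|\omega|\le\pi$, keep the terms with $k\le\pi/|\omega|$ and use $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$. This gives $\Re\psi\ge c_1|\omega|^\alpha$. In the same range,
\[
|\psi|\le|1-e^{\ii\omega}|^\alpha+\sum_{k>n}g_k\le c_2|\omega|^\alpha .
\]
The positive constants $c_1,c_2$ depend only on $\alpha$. Hence $\Lambda\subset\{\frac12+w:\Re w\ge\chi_\alpha|w|\}$ with $\chi_\alpha=c_1/c_2$.

After dividing by $L$, Corollary \ref{sector} applies whenever $\tau<\varsigma/\sqrt2$. Algorithm 2 then converges globally for every $\sigma\ge1/(2\chi_\alpha)$, a range independent of the mesh and of $d_\pm$.

The experiments in \cite{Gu} use $\varsigma=\tau$, which this argument does not cover. There we still have $\gamma_C,\gamma_S>\frac12$. So Theorem \ref{picard} gives global convergence of Algorithm 1 with one inner step for every $\sigma>0$. For real data, Proposition \ref{local} applies to Algorithm 2 for every $\sigma>\frac12$, provided the solution has no zero entry.

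\section{Conclusions}\label{s5}

Under the eigenvalue condition (\ref{q}), the nonlinear CSCS-like iteration converges globally at an explicit linear rate, for complex data and with no assumption on the solution. For generalized AVEs, $\Omega_\sigma$ is, up to its boundary, the largest region that guarantees convergence among those that are symmetric about the real axis and contain all large positive numbers. The Picard-CSCS method needs only one inner step when $4\gamma_C\gamma_S>1$. The convergence proofs use only the normality of $C$ and $S$, so they apply to any splitting into two normal matrices. The exact region of global convergence for the special case $B=I$ remains open.

\end{document}
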